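# A Two-Labeling Proof of the Lower Bound for Adversarially Missing Label Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Syed and Taskar on learning from label information chosen by an adversary. The theorem is a lower bound, valid for every algorithm and every data distribution, that nearly matches a worst-case upper bound. We give a short proof using two labeling functions, one pointwise inequality and the pigeonhole principle. It raises the leading factor from $1/4$ to $1/2$ and the probability from $1/4-2\delta$ to $1/2-\delta$, and both new constants are optimal. The required sample size drops from order $\gamma^{-2}\log(|\mathcal X|/\delta)$ to $1/\gamma$. We also correct a normalization slip in the published inequality.

## 1 Introduction

A learner with incomplete labels often does not know why the others were withheld. A cautious response is to judge each classifier by its loss on the worst labeling that the evidence allows. Syed and Taskar [1] showed that this quantity yields an upper bound on the true loss. Their main theorem [1, Theorem 2] is a converse: under three assumptions on the labeler, every algorithm can be made to suffer a constant fraction of its own worst-case loss, whatever the data distribution. They remark that covering all data distributions makes the analysis considerably harder.

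*The aim of this paper is to prove the converse by an argument in which the data distribution plays almost no role.* We fix two labeling functions that disagree wherever the evidence permits, and arrange for the labeler to send the same message under both. On every training set, the worst-case loss of a classifier is at most the sum of its losses under these two. So one of the two accounts for at least half of the worst-case loss at least half of the time.

The only estimate we use is the uniform convergence that appears in the statement. The proof needs no concentration bound for the example frequencies, no random labeling, no minimax theorem, and no conversion of an expectation into a tail bound.

**Related Work:** The framework, the three assumptions and the upper bound are from [1]. The original proof of the lower bound is in a supplement to [1] that we were unable to consult, so our comparisons are with the main text. We know of no later proof.

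Using two indistinguishable targets is Le Cam's two-point method [2, Chapter 2]. Kearns and Li [3] let an adversary create the indistinguishability in their lower bounds for malicious noise. The closest argument to ours is that of Anahtarci [4], who takes a "maximal-spread pair" of admissible labelings and bounds the expected risk below by half the mass of the ambiguous examples. Our pair is the same construction. A similar two-point bound appears in [5].

In [4], indistinguishability is built into the model and the benchmark is a fixed number. Here indistinguishability must be derived from the assumptions, the benchmark depends on the sample and on the learner's output, and the bound must hold with constant probability. Our contribution is a short treatment of these three points.

## 2 Learning Framework

Let $\mathcal X$ be a set of examples and $\mathcal Y$ a set of $k$ labels. A training set $(\mathbf x,\mathbf y)\sim\mathcal D^m$ consists of $m$ independent draws from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. A *soft labeling* $\mathbf q\in\Delta^m$ gives each position $i$ a distribution $\mathbf q_i$ on $\mathcal Y$. A label vector is viewed as a soft labeling made of point masses.

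The learner sees $\mathbf x$ and a *label regularization function* $R:\Delta^m\to\mathbb R\cup\{\infty\}$, which the labeler picks from a family $\mathcal R(\mathbf x,\mathbf y)$. A possibly randomized algorithm $A$ then outputs a parameter $\hat\theta=A(\mathbf x,R)\in\Theta$.

Write $L_\theta(x,y)$ for the loss of $\theta$, write $E_{\mathcal D}[L_\theta]$ for its expectation, and let

$$E_{\mathbf x,\mathbf q}[L_\theta]=\frac1m\sum_{i=1}^m\sum_{y\in\mathcal Y}\mathbf q_i(y)\,L_\theta(x_i,y).$$

The *0-1 loss* is $L_\theta(x,y)=\mathbf 1\{f_\theta(x)\ne y\}$, where $f_\theta(x)=\arg\max_{y'}\theta^T\phi(x,y')$ for a feature function $\phi$. Ties are broken by a fixed rule.

Both bounds involve the *worst-case loss*

$$W(\theta,\mathbf x,R)=\max_{\mathbf q\in\Delta^m}\big(E_{\mathbf x,\mathbf q}[L_\theta]-R(\mathbf q)\big)+\min_{\mathbf q\in\Delta^m}R(\mathbf q).$$

Adding a constant to $R$ does not change $W$. For a nonnegative loss, evaluating the first term at a minimizer of $R$ shows that $W\ge0$.

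As is implicit in [1], each family is nonempty and each $R$ has a finite minimum. Extrema that are not attained may be read as suprema and infima.

### 2.1 An Example of a Label Regularization Function

Suppose the labeler names a set $Y_a\subseteq\mathcal Y$ of candidate labels for each $a\in\mathcal X$. Let $R_Y(\mathbf q)=0$ if $\operatorname{supp}(\mathbf q_i)\subseteq Y_{x_i}$ for all $i$, and $R_Y(\mathbf q)=\infty$ otherwise. The *candidate-set family* $\mathcal R(\mathbf x,\mathbf y)$ consists of all $R_Y$ with $y_i\in Y_{x_i}$ for all $i$. A singleton set reveals a label, and the full set $\mathcal Y$ erases it.

## 3 Upper and Lower Bounds

We state the results here and prove all of them in the supplement below. Throughout, $0<\delta<1$.

**Definition 1** (Uniform Convergence). *The loss has $\epsilon$-uniform convergence if, for every $\mathcal D$, with probability at least $1-\delta$ over $(\mathbf x,\mathbf y)\sim\mathcal D^m$,*

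$$\sup_{\theta\in\Theta}\big|E_{\mathcal D}[L_\theta]-E_{\mathbf x,\mathbf y}[L_\theta]\big|\le\epsilon(\delta,m).$$

We first recall the upper bound.

**Theorem 1** (Syed and Taskar). *If the loss has $\epsilon$-uniform convergence, then with probability at least $1-\delta$, all $\theta\in\Theta$ and $R\in\mathcal R(\mathbf x,\mathbf y)$ satisfy*

$$E_{\mathcal D}[L_\theta]\le W(\theta,\mathbf x,R)+\big(R(\mathbf y)-\min R\big)+\epsilon(\delta,m).$$

From now on $\mathcal X$ is finite, $N=|\mathcal X|$, the loss is the 0-1 loss, and $\epsilon$ is any rate of uniform convergence for it. There are at most $k^N$ classifiers, so by Hoeffding's inequality¹ one valid rate is

$$\epsilon(\delta,m)=\sqrt{\frac{N\ln k+\ln(2/\delta)}{2m}}.\tag{1}$$

For a *labeling function* $h:\mathcal X\to\mathcal Y$, put $h(\mathbf x)=(h(x_1),\dots,h(x_m))$. Let $\mathcal D_{\mathcal X}\cdot h$ be the law of $(x,h(x))$ when $x\sim\mathcal D_{\mathcal X}$. Let $\mathbf p_{\mathbf x}$ be the empirical distribution of $\mathbf x$. The set of labeling functions that $R$ allows on $\mathbf x$ is

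$$H(\mathbf x,R)=\{h: R(h(\mathbf x))<\infty\}.$$

In this notation the assumptions of [1] read as follows.

**Assumption 1** ($\infty$-Separability). *For each $R\in\mathcal R(\mathbf x,\mathbf y)$ there are label sets $(Y_a)_{a\in\mathcal X}$ such that $R(\mathbf q)<\infty$ exactly when $\operatorname{supp}(\mathbf q_i)\subseteq Y_{x_i}$ for all $i$.*

**Assumption 2** ($\gamma$-Stability). *If $\|\mathbf p_{\mathbf x}-\mathbf p_{\mathbf x'}\|_\infty\le\gamma$, then for each $h$ and $R\in\mathcal R(\mathbf x,h(\mathbf x))$ there is $R'\in\mathcal R(\mathbf x',h(\mathbf x'))$ with $H(\mathbf x',R')=H(\mathbf x,R)$.*

**Assumption 3** (Reciprocity). *If $R\in\mathcal R(\mathbf x,\mathbf y)$ and $R(\mathbf y')<\infty$, then $R\in\mathcal R(\mathbf x,\mathbf y')$.*

Here is the lower bound.

**Theorem 2.** *Let Assumptions 1, 2 and 3 hold, and let $m\ge1/\gamma$. For every algorithm $A$ and data distribution $\mathcal D_{\mathcal X}$ there is a labeling function $h^*$ with the following property. If $\mathcal D=\mathcal D_{\mathcal X}\cdot h^*$ and $(\mathbf x,\mathbf y)\sim\mathcal D^m$, then with probability at least $\frac12-\delta$,*

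$$E_{\mathcal D}[L_{\hat\theta}]\ \ge\ \tfrac12\,W(\hat\theta,\mathbf x,R)-\epsilon(\delta,m)\tag{2}$$

*for some $R\in\mathcal R(\mathbf x,\mathbf y)$, where $\hat\theta=A(\mathbf x,R)$. Moreover, $R$ can be chosen as a function of $\mathbf x$ alone, the same for all $A$ and $\mathcal D_{\mathcal X}$.*

Thus the two bounds agree up to a factor of two, the sampling error, and the gap $R(\mathbf y)-\min R$.

Theorem 2 of [1] requires $m$ of order at least $\gamma^{-2}\log(N/\delta)$, and asserts that with probability at least $\frac14-2\delta$,

$$E_{\mathcal D}[L_{\hat\theta}]\ \ge\ \tfrac14\max_{\mathbf q}\big(E_{\mathbf x,\mathbf q}[L_{\hat\theta}]-R(\mathbf q)\big)+\min R-\epsilon(\delta,m).\tag{3}$$

That assertion has content only for $\delta<1/8$, and then $m\ge\gamma^{-2}\ln(N/\delta)$ implies $m\ge\max(1,\gamma^{-2})\ge1/\gamma$.

The right side of (3) equals $\frac14W+\frac34\min R-\epsilon$. Adding a large constant to $R$ pushes it above $1$, so (3) cannot hold without qualification. One must either normalize $\min R=0$ or let the factor $\frac14$ multiply $\min R$ as well. Since $W\ge0$, Theorem 2 implies both readings.

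In fact, (2) implies (3) exactly as printed whenever $\min R\le W/3$. The next theorem shows that the constant $1/3$ here cannot be increased, and that our other constants are also optimal.

**Theorem 3.** *Let $k=2$, let $\epsilon$ be given by (1), and let every family consist of the single constant function $R\equiv\mu$. Then Assumptions 1, 2 and 3 hold for every $\gamma$, and $W\equiv1$. Furthermore:*

*(a) If $\mu>1/3$, there are $\mathcal X$, $\phi$, $A$ and $\mathcal D_{\mathcal X}$ such that, for $\delta=1/16$, all large $m$ and every $h^*$, inequality (3) has probability less than $\frac14-2\delta$.*

*(b) Even for $\mu=0$, neither the factor $\frac12$ in (2) nor the $\frac12$ in its probability can be replaced by a larger constant.*

Finally, Assumption 2 is more restrictive than it looks, because it compares training sets that contain different examples. If $N\ge2$ and $m\ge1/\gamma$, the three assumptions force every $R\in\mathcal R(\mathbf x,h(\mathbf x))$ to be finite everywhere (see the remark after the proof of Theorem 2). The two-labeling argument does not depend on this. At the sample size used in [1], it needs stability only among typical training sets.

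**Theorem 4.** *Fix $\mathcal D_{\mathcal X}$ and let $T=\{\mathbf x:\|\mathbf p_{\mathbf x}-\mathcal D_{\mathcal X}\|_\infty\le\gamma/2\}$. Let Assumptions 1 and 3 hold, let Assumption 2 hold for $\mathbf x,\mathbf x'\in T$, and let $m\ge2\gamma^{-2}\ln(2N/\delta)$. Then for every $A$ there is $h^*$ such that, with probability at least $\frac12-\frac32\delta$, inequality (2) holds for some $R\in\mathcal R(\mathbf x,\mathbf y)$.*

For instance, suppose every example has probability greater than $\gamma/2$. Then each $\mathbf x\in T$ contains all of $\mathcal X$. The candidate-set family of Section 2.1 is therefore stable on $T$, since the labeler can keep the same sets $Y_a$, and Theorem 4 applies to it.

## 4 Future Work

Separability provides two allowed labelings that disagree on all ambiguous examples at once. Without it, for example under a constraint on the number of positive labels, no such pair need exist. It would be interesting to know how many labelings are then needed to dominate the worst-case loss, and whether that number determines the best constant.

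## Footnotes

¹ Hoeffding's inequality [6]: the mean of $m$ independent $[0,1]$-valued random variables differs from its expectation by more than $t$ with probability at most $2e^{-2mt^2}$. It is not used in the proof of Theorem 2.

## References

[1] Umar Syed and Ben Taskar. Semi-supervised learning with adversarially missing label information. In *Advances in Neural Information Processing Systems 23*, 2010.

[2] Alexandre B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[3] Michael Kearns and Ming Li. Learning in the presence of malicious errors. *SIAM Journal on Computing*, 22(4):807–837, 1993.

[4] Berkay Anahtarci. NL-PAC: Specification ambiguity and certified minimax risk floors in LLM-mediated supervision. arXiv:2607.08961, 2026.

[5] Varun Venkatesh, Eyke Hüllermeier, Bernd Bischl, and Mina Rezaei. Structured credal learning. arXiv:2603.14070, 2026.

[6] Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

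## Supplement

### A Proof of Theorem 1

If $R(\mathbf y)=\infty$ there is nothing to prove. Otherwise, taking $\mathbf q=\mathbf y$ in the maximum gives $E_{\mathbf x,\mathbf y}[L_\theta]\le W(\theta,\mathbf x,R)+R(\mathbf y)-\min R$. Now apply Definition 1. ∎

### B Proof of Theorem 2

*Step 1: Two labelings.* Take any $\mathbf x^0\in\mathcal X^m$, any $h_0$ and any $R^0\in\mathcal R(\mathbf x^0,h_0(\mathbf x^0))$, and put $H=H(\mathbf x^0,R^0)$. By separability, $H$ is a product $\prod_{a\in\mathcal X}H_a$, where $H_a$ is the label set of $a$ if $a$ occurs in $\mathbf x^0$, and is $\mathcal Y$ otherwise. No factor is empty, since $R^0$ is finite somewhere. Choose $h_1,h_2\in H$ with $h_1(a)\ne h_2(a)$ whenever $|H_a|\ge2$.

*Step 2: One labeler.* We claim that every $\mathbf x\in\mathcal X^m$ has an $R_{\mathbf x}\in\mathcal R(\mathbf x,h_1(\mathbf x))$ with $H(\mathbf x,R_{\mathbf x})=H$. For $\mathbf x^0$, reciprocity lets us take $R^0$. Changing one entry of $\mathbf x$ moves $\mathbf p_{\mathbf x}$ by at most $1/m\le\gamma$, so by stability it preserves the claim. Every $\mathbf x$ is reached from $\mathbf x^0$ by such changes, which proves the claim. Since $h_2\in H$, reciprocity also gives $R_{\mathbf x}\in\mathcal R(\mathbf x,h_2(\mathbf x))$.

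*Step 3: One inequality.* For every $\theta$, every $a\in\mathcal X$ and every $y\in H_a$,

$$L_\theta(a,y)\le L_\theta(a,h_1(a))+L_\theta(a,h_2(a)).\tag{4}$$

Indeed, if $|H_a|=1$ then $y=h_1(a)$. Otherwise $f_\theta(a)$ misses one of two distinct labels, and the right side is at least $1$.

A nonempty product determines its factors, so the label set of $R_{\mathbf x}$ at $x_i$ is $H_{x_i}$. Hence we may average (4) over any $\mathbf q$ with $R_{\mathbf x}(\mathbf q)<\infty$. Since $\min R_{\mathbf x}-R_{\mathbf x}(\mathbf q)\le0$, this gives

$$W(\theta,\mathbf x,R_{\mathbf x})\le E_{\mathbf x,h_1(\mathbf x)}[L_\theta]+E_{\mathbf x,h_2(\mathbf x)}[L_\theta].\tag{5}$$

*Step 4: Pigeonhole.* Draw $\mathbf x\sim\mathcal D_{\mathcal X}^m$ and run $\hat\theta=A(\mathbf x,R_{\mathbf x})$. By (5), for every outcome of the sample and of the algorithm's randomness, at least one of the two events

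$$E_{\mathbf x,h_j(\mathbf x)}[L_{\hat\theta}]\ge\tfrac12W(\hat\theta,\mathbf x,R_{\mathbf x}),\qquad j=1,2,\tag{6}$$

occurs. Fix a $j$ whose event has probability at least $\frac12$, and set $h^*=h_j$. Then $\mathbf y=h_j(\mathbf x)$, and $R_{\mathbf x}\in\mathcal R(\mathbf x,\mathbf y)$ by Step 2. By uniform convergence, $E_{\mathcal D}[L_{\hat\theta}]\ge E_{\mathbf x,\mathbf y}[L_{\hat\theta}]-\epsilon(\delta,m)$ except with probability at most $\delta$. So (2) holds with probability at least $\frac12-\delta$. ∎

**Remark.** If $N\ge2$, each $a\in\mathcal X$ is absent from some $\mathbf x$, and then $H(\mathbf x,R_{\mathbf x})=H$ forces $H_a=\mathcal Y$. Hence $R^0$, which was arbitrary, is finite everywhere. This proves the claim made before Theorem 4.

### C Proof of Theorem 3

The assumptions hold because all families are equal and $R$ is finite everywhere. Letting $\mathbf q$ contradict every prediction of $f_\theta$ shows that $W=1$.

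Let the vectors $\phi(a,y)$ be the standard basis of $\mathbb R^{2N}$ and let $\Theta$ be the unit ball, so that every labeling function is some $f_\theta$. Let $\mathcal D_{\mathcal X}$ be uniform. Let $A$ ignore its input and output a parameter for a uniformly random labeling function. For every $h^*$ and $m$, the variable $N\cdot E_{\mathcal D}[L_{\hat\theta}]$ is then binomial with parameters $N$ and $\frac12$. By Chebyshev's inequality, for $t>\frac12$,

$$\Pr\big(E_{\mathcal D}[L_{\hat\theta}]\ge t\big)\le\frac1{4N(t-\frac12)^2}.\tag{7}$$

(a) The right side of (3) is $c-\epsilon(\delta,m)$, where $c=\frac14+\frac34\mu>\frac12$. Fix $t\in(\frac12,c)$, and take $N$ so large that the bound (7) is below $\frac18=\frac14-2\delta$. For all large $m$ we have $c-\epsilon(\delta,m)\ge t$, which proves (a).

(b) Replacing the factor $\frac12$ in (2) by $c>\frac12$ again gives the right side $c-\epsilon(\delta,m)$, so the same argument applies. For the probability, take $N=1$. The loss is then $0$ with probability $\frac12$, while the right side of (2) is positive for large $m$. So (2) has probability at most $\frac12$, which is less than $p-\delta$ whenever $p>\frac12$ and $\delta<p-\frac12$. ∎

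### D Proof of Theorem 4

By Hoeffding's inequality and a union bound over $\mathcal X$,

$$\Pr(\mathbf x\notin T)\le2Ne^{-m\gamma^2/2}\le\delta.$$

In particular, $T$ is nonempty. Carry out Step 1 of Section B with $\mathbf x^0\in T$. Every $\mathbf x\in T$ satisfies $\|\mathbf p_{\mathbf x}-\mathbf p_{\mathbf x^0}\|_\infty\le\gamma$, so in Step 2 a single application of stability supplies $R_{\mathbf x}$. Step 3 then gives (5) for all $\mathbf x\in T$.

The two events (6), now restricted to $\{\mathbf x\in T\}$, cover an event of probability at least $1-\delta$. One of them therefore has probability at least $(1-\delta)/2$. Take the corresponding $h_j$ as $h^*$, and subtract $\delta$ for uniform convergence as in Step 4. ∎
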